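# The Price of Cheap Feasibility: Optimal Error Amplification for Gauge Mappings over Convex Sets and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge flow matching generates samples in the unit ball and maps them into a convex set with one gauge evaluation. This last step can magnify the model's error by $r_{\rm o}^2/r_{\rm i}$, where $r_{\rm i}$ and $r_{\rm o}$ are the inner and outer radii. Rescaling followed by projection magnifies it by only $r_{\rm o}$. We ask whether the extra factor $\kappa=r_{\rm o}/r_{\rm i}$ is the price of being cheap, and how much computation removes it. We allow any encoding of the data and restrict only the queries made when a sample is decoded.

In dimension $n$, with $o(n/\log\kappa)$ gauge values, the optimal factor is $(1-o(1))\kappa$, so the gauge mapping has the best leading constant. With $q$ evaluations of individual constraints, the optimum is $\widetilde\Theta(1+\kappa\sqrt{n/q})$, from $q=n$ to nearly $n^2$. With $q$ boundary normals it is $\Theta(1+\kappa/\sqrt q)$, up to nearly $q=n$. On star-convex sets, subexponentially many queries essentially never help. The main tool is a bound, sharp up to $e^{O(n)}$, on the probability of adaptively finding a near-null vector of a Gaussian block matrix.

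## 1 Introduction

Generative models for planning, design and simulation often have to satisfy hard constraints. Gauge flow matching (GFM; Anonymous) achieves this on a compact convex set $\mathcal C$ by training in the unit ball $\mathcal B$ and applying a radial bijection $\Phi:\mathcal B\to\mathcal C$. Its Wasserstein bound is the latent error multiplied by $\mathrm L_\Phi\le r_{\rm o}(\kappa+2)$.

However, $\kappa$ is large even for the best interior point: it is $\sqrt n$ for a cube and $n$ for a regular simplex. One may hope for another equally cheap map without this loss. Standard oracle lower bounds do not exclude one. The data are encoded offline, with full knowledge of $\mathcal C$, so the $n$ real coordinates of a latent point can tell the decoder what it cannot afford to find out.

We determine how much this freedom is worth.

▷ In Sec. 3, we define the optimal error amplification under a query budget, over all encoders and all feasible decoders.

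▷ In Sec. 4, we obtain upper bounds from classical relaxation methods.

▷ In Sec. 5, we prove matching lower bounds, which are our main contribution. The bound for boundary normals persists under extensive preprocessing of the set.

▷ In Sec. 6, we show that the trade-off disappears for star-convex sets.

## 2 Related Work

**Gauge mappings.** Tabas & Zhang (2022) used gauge mappings to make network outputs feasible. Lipschitz estimates for radial maps go back to Toranzos and Vrećica; see Licht (2024). Liang et al. (2023) learn low-distortion homeomorphisms with invertible networks. These works analyze particular maps.

**Approximate projection.** Our decoders combine the relaxation method (Agmon, 1954; Motzkin & Schoenberg, 1954; Polyak, 1969) with two-point gradient estimates (Nesterov & Spokoiny, 2017; Shamir, 2017). Similar substitutes for projection appear in online learning (Garber & Kretzu, 2022; Mhammedi, 2022). We claim no new algorithmic idea.

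**Oracle lower bounds.** The rate $1/\sqrt q$ is classical for first-order optimization (Nemirovski & Yudin, 1983). Near-optimal lower bounds were recently proved for exact function values (Kerger, 2026; Zhang et al., 2026) and for membership queries (Vempala, 2026). Dereziński et al. (2026) treat one-sided matrix-vector products. These results exclude constant success probability for an algorithm that starts uninformed. A latent point is worth about $n\log A$ bits, where $A$ is the very factor that we want to bound. We therefore need exponentially small success probabilities with the correct base.

**Table 1:** Amplification divided by $r_{\rm o}$, with $\Lambda=\log(n\kappa)$.

| Access | Budget | Upper bound | Lower bound (this paper) |
|---|---|---|---|
| Gauge values | $1\le q=o(n/\log\kappa)$ | $\kappa$ | $(1-o(1))\kappa$ |
| Values of $n$ constraints, one per query | $n\le q\le n^2/(4\Lambda^9)$ | $1+15\kappa\sqrt{n/q}$ | $c(1+\kappa\sqrt{n/q}\,\Lambda^{-7/2})$ |
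| Gauge values and normals | $1\le q\le n/\Lambda$ | $1+\kappa/\sqrt q$ | $c(1+\kappa/\sqrt q)$ |
| Local queries, star-convex sets | $q\kappa=e^{o(n)}$ | $\kappa$ | $(1-o(1))(\kappa-1)$ |

## 3 Problem Statement

Throughout, $n\ge3$, $\kappa\ge2$, and $c,C>0$ are absolute constants that may change from line to line. After translating and scaling, the interior point is $0$, $r_{\rm i}=1$ and $r_{\rm o}=\kappa$. An *instance* is thus a compact convex set with $\mathcal B\subseteq\mathcal C\subseteq\kappa\mathcal B$. Its gauge $\gamma_{\mathcal C}(u)=\inf\{\lambda>0:u\in\lambda\mathcal C\}$ is convex and 1-Lipschitz. We consider two kinds of access.

- **Values.** We have $\mathcal C=\mathcal C_1\cap\dots\cap\mathcal C_m$ for closed convex sets $\mathcal C_i$, and a query $(i,u)$ returns the real number $\gamma_{\mathcal C_i}(u)$. This is the unit of cost in Prop. 5.3 of the GFM paper. For $m=1$, a query returns the gauge of the whole set, and so also decides membership.
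- **Normals.** A query $u$ returns $\gamma_{\mathcal C}(u)$ and an arbitrary subgradient. This gives the boundary point in direction $u$ and an outer normal there.

**Definition 3.1 (Amplification).** A *decoder* is a measurable, possibly randomized algorithm. It receives $z\in\mathcal B$, makes at most $q$ adaptive queries, and returns $D_{\mathcal C}(z)\in\mathcal C$. It has *amplification* $A$ if every instance admits a Borel *encoder* $E_{\mathcal C}:\mathcal C\to\mathcal B$ such that
$$\big(\mathbb E\|D_{\mathcal C}(z)-x\|^2\big)^{1/2}\le A\,r_{\rm o}\,\|z-E_{\mathcal C}(x)\|\qquad\text{for all }x\in\mathcal C,\ z\in\mathcal B.\tag{1}$$
Write $A_{\rm val}(q;m)$ and $A_{\rm nor}(q)$ for the infima of $A$ in the two models.

This is exactly the geometric constant in the GFM error bound. Integrating the square of (1) against an optimal coupling shows that, for any latent law $\mu$,
$$\mathcal W_2(p_{\rm data},D_\#\mu)\le A\,r_{\rm o}\,\mathcal W_2(E_\#p_{\rm data},\mu).$$
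Point masses give the converse. For a bijection with $E=D^{-1}$, the best constant $Ar_{\rm o}$ is the Lipschitz constant of $D$.

Always $A\ge1$: apply (1) to $z=0$ and two antipodal boundary points of $\kappa\mathcal B$. Projecting $\kappa z$ onto $\mathcal C$ attains $A=1$, and the gauge mapping attains $A\le\kappa+2$.

**Open issue:** What is the least amplification for a given budget $q$?

## 4 Relaxed Gauge Decoding over Convex Sets

We use the encoder $E(x)=x/\kappa$ and the radial retraction $\psi(y)=y/\max\{1,\gamma_{\mathcal C}(y)\}$.

**Algorithm 1 (Decoding in $T$ rounds).** Put $y_0=\kappa z$. For $j=0,\dots,T-1$, compute $e_j=(\gamma_{\mathcal C}(y_j)-1)_+$. If $e_j=0$, put $y_{j+1}=y_j$. Otherwise take the following step.

- *With normals:* put $y_{j+1}=y_j-e_jg$, where $g$ is the returned subgradient.
- *With values:* let $f=\gamma_{\mathcal C_i}$ be a constraint gauge that is largest at $y_j$. Put $s=e_j/(2\sqrt n)$, draw independent $g_1,\dots,g_n\sim\mathcal N(0,I)$, and set
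$$\hat g=\frac1n\sum_{l=1}^n\frac{f(y_j+sg_l)-f(y_j-sg_l)}{2s}\,g_l,\qquad y_{j+1}=y_j-\frac{e_j}{18}\,\hat g.$$

Return $\psi(y_j)$ for a uniformly random $j<T$.

**Proposition 4.1 (Upper Bounds).** *The decoder $z\mapsto\psi(\kappa z)$ has amplification $\kappa$. Moreover,*
$$A_{\rm nor}(q)\le1+\kappa/\sqrt q\quad(q\ge1),\qquad A_{\rm val}(q;n)\le1+15\kappa\sqrt{n/q}\quad(q\ge n).$$

The proof is in Appendix A. The decoder runs once per sample, after the flow has been integrated.

## 5 Optimality Analysis

**Theorem 5.1 (Optimality of the Gauge Mapping).** *Let $q\ge1$ and $\eta=(q+1)/n\le1/2$. Then*
$$\kappa\Big(\frac{\eta^2}{e^5\kappa}\Big)^{\eta}\le A_{\rm val}(q;1)\le\kappa.$$
*In particular, $A_{\rm val}(q;1)=(1-o(1))\kappa$ whenever $q\log\kappa=o(n)$.*

Thus the term $r_{\rm o}^2/r_{\rm i}$ in the GFM bound, including its coefficient 1, is forced on every comparably cheap map. The hard set is symmetric about the given interior point, so poor centering is not the cause. The proof is in Appendix B.

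**Theorem 5.2 (Trade-off with Constraint Values).** *For $n\le q\le n^2/(4\Lambda^9)$,*
$$c\Big(1+\frac{\kappa}{\Lambda^{7/2}}\sqrt{\frac nq}\Big)\le A_{\rm val}(q;n)\le1+15\kappa\sqrt{\frac nq}.$$
*The lower bound holds for a ball intersected with quadratic constraints $\|G_ix\|^2\le9n$, even if a query returns the whole vector $G_iu$.*

Up to logarithms, reducing the amplification by a factor $\lambda$ therefore costs $n\lambda^2$ constraint evaluations. The proof is in Appendix C.

A decoder might also store information about $\mathcal C$, such as a preconditioner or the weights of a trained network. We model this by giving it $S$ bits that depend arbitrarily on the instance.

**Theorem 5.3 (Trade-off with Normals and Preprocessing).** *For $1\le q\le n/\Lambda$,*
$$c\,(1+\kappa/\sqrt q)\le A_{\rm nor}(q)\le1+\kappa/\sqrt q.$$
*If the decoder also receives $S\ge1$ bits about the instance, its amplification is still at least*
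$$\frac c{\sqrt q}\,\min\Big\{\kappa,\sqrt{\frac n{\log(48nS)}}\Big\}.$$

So stored information gains at most a constant factor as long as $48nS\le e^{n/\kappa^2}$. The proof is in Appendix D.

**Remark 1 (The threshold $\sqrt n$).** The hard sets are symmetric, and for symmetric sets the second term of the minimum is necessary up to its logarithm. By John's theorem, $\mathcal C\subseteq F_0\subseteq\sqrt n\,\mathcal C$ for some centered ellipsoid $F_0$. The ellipsoid $F=\{x:\gamma_{F_0}(x)^2+\|x\|^2/\kappa^2\le2\}$ satisfies $\mathcal C\subseteq F\subseteq\sqrt{2n}\,\mathcal C\cap\sqrt2\kappa\mathcal B$. Store a constant-factor approximation of $F$ in $O(n^2\Lambda)$ bits and run Algorithm 1 in its coordinates. This gives $A=O(1+\sqrt{n/q})$.

## 6 Beyond Convex Sets

Now let the instances be the compact sets $\mathcal S\subseteq\kappa\mathcal B$ that are star-convex with respect to every point of $\mathcal B$. Their gauges are still 1-Lipschitz (Licht, 2024, Thm. 2.10), so $\psi$ still gives amplification $\kappa$. We allow a query $u\ne0$ to return the entire germ of $\gamma_{\mathcal S}$ at $u$.

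**Theorem 6.1 (No Trade-off without Convexity).** *Every decoder for this class that makes at most $q\ge1$ such queries has amplification at least $(\kappa-1)(41n^2\kappa q)^{-1/n}$.*

The proof is in Appendix B.

## 7 Conclusion and Limitations

The loss of the gauge mapping is the price of its low cost. It can be reduced at the rates in Table 1, and no encoding of the data improves those rates. Three limitations remain.

(i) The lower bounds cover bijections, but Algorithm 1 is not one. We do not show that homeomorphisms attain the intermediate rates.

(ii) Theorem 5.2 has a logarithmic gap and charges for each constraint evaluated. We have not proved it for an oracle that returns the maximum over all constraints at unit cost.

(iii) The bounds are worst-case over sets and data, and only Theorem 5.3 allows preprocessing.

## A Proof of Proposition 4.1

**The retraction.** Almost everywhere outside $\mathcal C$, the Jacobian of $\psi$ is $(I-P)/\gamma$, where $P=y\nabla\gamma^\top/\gamma$. By Euler's identity, $P$ is a rank-one projection, so $\|I-P\|=\|P\|\le\kappa$. Hence $\psi$ is $\kappa$-Lipschitz. It fixes $\mathcal C$, which gives (1) with $A=\kappa$.

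**Normals.** Fix $x\in\mathcal C$ and a round with $e_j>0$. We have $\|g\|\le1$ and $\langle g,y_j-x\rangle\ge e_j$, so
$$\|y_{j+1}-x\|^2\le\|y_j-x\|^2-e_j^2.$$

**Values.** The function $f_s(y)=\mathbb Ef(y+sg_1)$ is convex and 1-Lipschitz, with $f\le f_s\le f+e_j/2$. Also $\mathbb E\hat g=\nabla f_s(y_j)$. Therefore $\langle\mathbb E\hat g,y_j-x\rangle\ge e_j/2$.

The difference quotient $\Delta$ multiplying $g_l$ is an odd 1-Lipschitz function of $g_l$. Gaussian concentration gives $\mathbb E\Delta^4\le16$, and hence $\mathbb E\|\hat g\|^2\le1+4\sqrt{n(n+2)}/n\le9$. Conditionally on $y_j$,
$$\mathbb E\|y_{j+1}-x\|^2\le\|y_j-x\|^2-e_j^2/36.$$

**Output.** We have $\|\psi(y_j)-x\|\le\|y_j-x\|+\kappa e_j$. Summing the decreases gives amplification $1+\kappa/\sqrt T$ with normals and $1+6\kappa/\sqrt T$ with values. A round costs one query in the first model and at most $3n$ in the second. Take $T=q$ and $T=\lfloor q/(3n)\rfloor$, respectively. With $n\le q<3n$ value queries, use $\psi$ alone. ∎

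## B Proofs of Theorems 5.1 and 6.1

### B.1 Guessing the latent point

Fix a decoder with amplification $A$ and a number $0<\eta\le1/2$. Put $s=\eta/(A(1+\eta))\le\eta$. Let $z$ be the projection onto $\mathcal B$ of a uniform point of $(1+s)\mathcal B$. Its law does not depend on the instance.

For any $x$ in the instance, $\|z-E(x)\|\le s$ with probability at least $(s/(1+s))^n$. For each such $z$, Markov's inequality and (1) give $\|D(z)-x\|<\eta\kappa$ with probability at least $1-(1+\eta)^{-2}\ge\eta/2$. Thus
$$\Pr\big(\|D(z)-x\|<\eta\kappa\big)\ge\frac\eta2\Big(\frac{\eta}{A(1+\eta)^2}\Big)^n.\tag{2}$$

We also use the standard fact that a spherical cap of angular radius $\arcsin a$ has normalized measure at most $a^{n-1}$.

### B.2 Proof of Theorem 5.1

Let $\theta$ be uniform on the unit sphere. Take $\mathcal C_\theta=\operatorname{conv}(\mathcal B\cup\{\pm\kappa\theta\})$ and $x=\kappa\theta$. This set lies in the circular cone with apex $x$, axis direction $-\theta$ and half-angle $\arcsin(1/\kappa)$. So a point $y\in\mathcal C_\theta$ with $\|y-x\|<\eta\kappa$ has a component of length at most $\eta$ orthogonal to $\theta$. Consequently,
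$$\operatorname{dist}(\theta,\mathbb Ry)\le a:=\frac{\eta}{(1-\eta)\kappa}.$$

The answer to a query $u$ is determined by $u$ and $\langle u,\theta\rangle$. Orthonormalize the queries and the output, padding them to $d=q+1$ vectors. Given $z$ and the random seed, each vector depends only on the coordinates of $\theta$ along the earlier ones. By rotation invariance, these $d$ coordinates have the law of the first $d$ coordinates of $\theta$.

Lemma 2.2 of Dasgupta & Gupta (2003) concerns the squared length $L$ of $k<n$ coordinates of $\theta$. It states that, for $\beta<1$,
$$\Pr(L\le\beta k/n)\le\beta^{k/2}\Big(1+\frac{(1-\beta)k}{n-k}\Big)^{(n-k)/2}.$$
Take $k=n-d$ and $\beta=a^2n/k$. The left side of (2), averaged over $\theta$, is then at most $a^{n-d}(en/d)^{d/2}$. This bound is trivially true if $\beta\ge1$.

Taking $n$-th roots and using $1/a\le\kappa/\eta$ gives
$$A\ge\kappa\,\frac{1-\eta}{(1+\eta)^2}\Big(\frac\eta2\Big)^{1/n}\Big(\frac\eta\kappa\Big)^\eta\Big(\frac\eta e\Big)^{\eta/2}\ge\kappa\Big(\frac{\eta^2}{e^5\kappa}\Big)^\eta.$$
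The last step uses $1/n\le\eta/2$ and $(1-\eta)(1+\eta)^{-2}\ge e^{-4\eta}$. ∎

### B.3 Proof of Theorem 6.1

Put $\eta=1/n$, $\mathcal S_0=(1-\eta)\kappa\mathcal B$ and $\mathcal S_\theta=\mathcal S_0\cup\operatorname{conv}(\mathcal B\cup\{\kappa\theta\})$. Both are unions of convex sets containing $\mathcal B$, so both are instances.

A point of $\mathcal S_\theta\setminus\mathcal S_0$ has the form $(1-\lambda)\kappa\theta+\lambda b$, with $b\in\mathcal B$ and $\lambda<\eta\kappa/(\kappa-1)$. Its angle with $\theta$ is therefore at most $\arcsin a$, where $a=\eta/((1-\eta)(\kappa-1))$.

Compare the runs on $\mathcal S_\theta$ and $\mathcal S_0$, with the same $z$ and seed. They coincide unless a query of the second run lies within this angle of $\theta$. For uniform $\theta$, that has probability at most $qa^{n-1}$. The runs must differ if the output is at distance less than $\eta\kappa$ from $\kappa\theta$. Hence (2) yields $A^n\ge(\kappa-1)^{n-1}/(2e^3n^2q)$. ∎

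## C Proof of Theorem 5.2

### C.1 A small-ball bound for adaptive block queries

**Lemma C.1.** *Let $0<\delta\le1/2$ and $\Lambda\ge\max\{5,\log(n/\delta)\}$. Let $m,k,t$ be positive integers with*
$$N:=mk\le n,\qquad m\le n/\Lambda^2,\qquad t\le n/\Lambda^6.$$
*Let $G_1,\dots,G_m$ be independent $k\times n$ standard Gaussian matrices, and fix a set $\mathcal X$ of at most $(3/\delta)^n$ unit vectors. Suppose a deterministic algorithm adaptively requests fewer than $t$ products $G_iu$ from each block $i$, and returns $x\in\mathcal X$. Then*
$$\Pr\Big(\sum_i\|G_ix\|^2\le81\delta^2n\Big)\le e^{Cn}\delta^N.$$

A fixed vector already succeeds with probability at least $e^{-Cn}\delta^N$, so the queries gain only a factor $e^{O(n)}$. A union bound over $\mathcal X$ would lose $\delta^{-n}$, which is everything.

We instead approximate the Gaussian martingale of each $x$ by one of only $e^{Cn}$ supermartingales. The construction uses the perceptron argument (Novikoff, 1962) and the device of indexing predictors by their mistakes (Ben-David et al., 2009).

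*Proof.* **Step 0: Setup.** Let the algorithm finish by querying its output in every block. Orthonormalize and pad, so that each block receives exactly $t$ orthonormal queries.

At step $l\le Q:=mt$, the algorithm queries block $i_l$ at $u_l$ and receives $\xi_l=G_{i_l}u_l$. Let $\mathcal F_l$ be generated by the first $l$ answers. Then $i_l$ and $u_l$ are $\mathcal F_{l-1}$-measurable, and $\xi_l\sim\mathcal N(0,I_k)$ given $\mathcal F_{l-1}$. Let $V_i(\tau)$ be the span of the queries to block $i$ up to step $\tau$. Given $\mathcal F_\tau$, the restrictions of the $G_i$ to $V_i(\tau)^\perp$ are independent and standard Gaussian.

For **every** $x\in\mathcal X$, define
$$y_i(\tau)=\sum_{l\le\tau,\ i_l=i}\langle u_l,x\rangle\,\xi_l,\qquad v_i(\tau)=\delta^2+\operatorname{dist}(x,V_i(\tau))^2.$$
Let $h(y,v)=v^{-k/2}e^{-\|y\|^2/(2v)}$. Gaussian convolution gives
$$\mathbb E\,h(y+\alpha\xi,\,v-\alpha^2)=h(y,v)\qquad\text{for }\xi\sim\mathcal N(0,I_k),\ \alpha^2<v.\tag{3}$$

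Call the output *successful* if it satisfies the inequality in the lemma. The output has $y_i(Q)=G_ix$ and $v_i(Q)=\delta^2$. So a successful output satisfies
$$\prod_i\frac{h(y_i(Q),v_i(Q))}{h(y_i(0),v_i(0))}\ge\delta^{-N}e^{-41n}.\tag{4}$$

**Step 1: Phases and predictions.** Fix $x\in\mathcal X$. Let $\sigma(\tau)$ be the least integer power of 2 with $\sigma(\tau)^2\ge\min_iv_i(\tau)$. It lies in $[\delta,2]$, is nonincreasing in $\tau$, and is $\mathcal F_{\tau-1}$-measurable.

A *phase* is a maximal interval $(a,b]$ of steps on which $\sigma(\tau)$ has a constant value $\sigma$. There are at most $2\Lambda$ phases, and in each of them
$$v_i(a)\ge v_i(b)>\sigma^2/4\qquad\text{for all }i.\tag{5}$$

Put $\omega=\Lambda^{-2}$ and $\beta=\omega/\sqrt t\ge1/\sqrt n$. Let $[\cdot]$ round each coordinate to the nearest multiple of $\delta/n$. At the start of a phase, take the first block $j$ with $v_j(a+1)\le\sigma^2$ and set
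$$\hat x=\sum_{l\le a+1,\ i_l=j}[\langle u_l,x\rangle]\,u_l.$$
Then $\|x-\hat x\|\le2\sigma$.

Before each answer $\xi_\tau$ of the phase, repeat the following *correction* for as long as possible. Take the least $l\le\tau$ with $|\langle u_l,x-\hat x\rangle|>\beta\sigma$, and add $\pm\beta\sigma u_l$ to $\hat x$, using the sign of that inner product. Call the resulting vector $\hat x_\tau$. It is $\mathcal F_{\tau-1}$-measurable.

Each correction lowers $\|x-\hat x\|^2$ by at least $\beta^2\sigma^2$. A phase therefore has at most $4/\beta^2=4t\Lambda^4$ corrections, **however many blocks there are**.

For this phase, put $\bar x=[\hat x_{a+1}]$ and
$$\alpha_l=\langle u_l,\bar x\rangle\quad(l\le a),\qquad\alpha_l=\langle u_l,\hat x_l\rangle\quad(a<l\le b).$$
Then $|\alpha_l-\langle u_l,x\rangle|$ is at most $2\beta\sigma$ for $l\le a$, and at most $\beta\sigma$ for $a<l\le b$. For $a\le\tau\le b$, define
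$$\hat y_i(\tau)=\sum_{l\le\tau,\ i_l=i}\alpha_l\xi_l,\qquad\hat v_i(\tau)=w_i-\sum_{a<l\le\tau,\ i_l=i}\alpha_l^2,$$
where $w_i$ is the least multiple of $\omega\delta^2$ for which $\hat v_i(b)\ge v_i(b)$. We claim that
$$|\hat v_i(\tau)-v_i(\tau)|\le9\omega\,v_i(\tau)\le v_i(\tau)/2\qquad\text{for }\tau\in\{a,b\}.\tag{6}$$

At $b$ this is immediate. At $a$, consider the vectors $(\alpha_l)$ and $(\langle u_l,x\rangle)$, indexed by the steps of block $i$ in the phase. They are at distance at most $\omega\sigma$, and the second has squared norm $v_i(a)-v_i(b)$. So the error at $a$ is at most $\omega\delta^2+2\omega\sigma\sqrt{v_i(a)}+\omega^2\sigma^2$, and (5) gives (6). In particular, $0<w_i\le2$.

**Step 2: Few supermartingales.** The *description* of $x$ lists, for each phase:

- the numbers $a,b,\sigma,j$;
- the at most $t$ initial rounded coordinates;
- the triple $(\tau,l,\text{sign})$ of each correction;
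- the numbers $w_1,\dots,w_m$.

Each entry has at most $e^{C\Lambda}$ possible values. The number of possible descriptions is therefore at most
$$\exp\big(C\Lambda^2(t\Lambda^4+m)\big)\le e^{Cn}.$$

A fixed description $\mathfrak d$ defines $\alpha_l,\hat y_i,\hat v_i$ on every run, without reference to $x$. Here missing initial coordinates are read as zero and surplus ones are ignored. In each listed phase, $\hat y_i(a)$ is $\mathcal F_a$-measurable, and $\alpha_l$ is $\mathcal F_{l-1}$-measurable for $l>a$. Put
$$Z_{\mathfrak d}=\prod_{\text{phases}}\ \prod_{\tau=a+1}^b\frac{h(\hat y_{i_\tau}(\tau),\hat v_{i_\tau}(\tau))}{h(\hat y_{i_\tau}(\tau-1),\hat v_{i_\tau}(\tau-1))},$$
where a factor is zero if $\hat v_{i_\tau}(\tau)\le0$. By (3), each factor has conditional mean at most 1. Hence $\mathbb EZ_{\mathfrak d}\le1$, and
$$\mathbb E\max_{\mathfrak d}Z_{\mathfrak d}\le e^{Cn}.\tag{7}$$

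**Step 3: Uniform error bounds.** We claim that the following holds outside an event of probability at most $2e^{-\Lambda n}\le\delta^N$. For all $x\in\mathcal X$, all phases of $x$, and $\tau\in\{a,b\}$,
$$\sum_i\frac{\|G_ix-y_i(\tau)\|^2}{v_i(\tau)}\le C\Lambda n,\qquad\sum_i\|\hat y_i(\tau)-y_i(\tau)\|^2\le C\omega^2\sigma^2\Lambda n.\tag{8}$$

We use one tail bound. Suppose a random $Y\in\mathbb R^N$ satisfies $\mathbb Ee^{\langle p,Y\rangle}\le e^{s^2\|p\|^2/2}$ for all $p$. Averaging over Gaussian $p$ gives $\mathbb Ee^{\|Y\|^2/(4s^2)}\le2^{N/2}$. Thus $\Pr(\|Y\|^2>4s^2(N+\lambda))\le e^{-\lambda}$.

For the first inequality, fix $x$ and $\tau$. Given $\mathcal F_\tau$, the vector with blocks $(G_ix-y_i(\tau))/\sqrt{v_i(\tau)}$ is centered Gaussian with covariance at most $I$. The tail bound applies with $s=1$.

For the second inequality, note that $\bar x$ depends on earlier answers, so we must guess it. Fix in advance $x,a,\tau,\sigma$ and a grid point $x'$ of norm at most 6. There are at most $e^{C\Lambda n}$ choices, and $\bar x$ is always such a grid point. Put
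$$\varepsilon_l=\langle u_l,x'-x\rangle\quad(l\le a),\qquad\varepsilon_l=\langle u_l,\hat x_l-x\rangle\quad(l>a),$$
truncated to $[-2\beta\sigma,2\beta\sigma]$. Each $\varepsilon_l$ is $\mathcal F_{l-1}$-measurable, and each block has $t$ steps. So the tail bound applies to $\big(\sum_{l\le\tau,\,i_l=i}\varepsilon_l\xi_l\big)_i$ with $s^2=4t\beta^2\sigma^2=4\omega^2\sigma^2$. When the guesses are correct, the truncation is inactive and this vector equals $(\hat y_i(\tau)-y_i(\tau))_i$.

Union bounds with $\lambda=C\Lambda n$ prove (8).

**Step 4: Comparison.** Suppose that (8) holds and the output $x$ is successful. Since $v_i\ge\delta^2$, the first inequality in (8) gives $\sum_i\|y_i\|^2/v_i\le C\Lambda n$ at each endpoint of each phase. Put $e_i=\hat y_i-y_i$. By (5) and (8), $\sum_i\|e_i\|^2/v_i\le C\omega^2\Lambda n$. Then (6) and Cauchy–Schwarz give
$$\sum_i\Big|\log\frac{h(\hat y_i,\hat v_i)}{h(y_i,v_i)}\Big|\le C\sum_i\Big(\omega k+\frac{\omega\|y_i\|^2+\|y_i\|\|e_i\|+\|e_i\|^2}{v_i}\Big)\le C\omega\Lambda n=\frac{Cn}\Lambda.$$

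Let $\mathfrak d$ be the description of $x$. Within each phase, the product defining $Z_{\mathfrak d}$ telescopes block by block. There are at most $4\Lambda$ endpoints, so (4) implies $Z_{\mathfrak d}\ge e^{-Cn}\delta^{-N}$. Markov's inequality and (7) finish the proof. ∎

### C.2 The hard constraints

Let $\Lambda=\log(n\kappa)$. The range of $q$ forces $n\ge4\Lambda^9$, and hence $\Lambda\ge5$. Put
$$t=\lfloor n/\Lambda^6\rfloor,\qquad m=\lceil q\Lambda/t\rceil,\qquad k=\lfloor(n-1)/m\rfloor,\qquad\delta=\sqrt m/\kappa.$$
Then $m\le4q\Lambda^7/n\le n/\Lambda^2$. Since $A\ge1$, it suffices to prove $A\ge c/\delta$, and we may assume $\delta\le1/2$.

Stack independent $k\times n$ standard Gaussian blocks $G_1,\dots,G_m$ into a matrix $G$, and let
$$\mathcal C_G=\kappa\mathcal B\cap\bigcap_{i=1}^m\{x:\|G_ix\|\le3\sqrt n\}.$$
With probability at least $1-e^{-n/2}\ge2/3$, we have $\|G\|\le3\sqrt n$. In that case $\mathcal C_G$ is an instance with at most $n$ constraints. Since $mk<n$, it contains a point $x^*\in\ker G$ of norm $\kappa$.

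Take a $1/(4A)$-net of $\mathcal B$ with at most $(9A)^n$ points. At the net point closest to $E(x^*)$, the decoder returns a point of norm at least $\kappa/2$ with probability at least $3/4$. So there are a fixed latent point and a fixed seed with the following property. With probability at least $\frac12(9A)^{-n}$ over $G$, we have $\|G\|\le3\sqrt n$ and the output $y\in\mathcal C_G$ satisfies $\|y\|\ge\kappa/2$.

Round $y/\|y\|$ to a point $x$ of a fixed $\delta$-net $\mathcal X$ of the sphere, with $|\mathcal X|\le(3/\delta)^n$. On the above event,
$$\|Gx\|\le6\sqrt{nm}/\kappa+3\delta\sqrt n=9\delta\sqrt n.$$

At most $q/t\le m/\Lambda$ blocks receive $t$ or more queries. At the cost of a factor $2^{-m}$ in probability, fix the set $I$ of the remaining blocks. Condition on the blocks outside $I$. Stop the algorithm, with an arbitrary output, if it attempts a $t$-th query to a block in $I$.

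Lemma C.1 now applies with $N=|I|k\ge(1-1/\Lambda)(n-m)\ge n-2n/\Lambda$. Because $\log(1/\delta)\le\Lambda$, we obtain
$$2^{-m-1}(9A)^{-n}\le e^{Cn}\delta^N\le e^{(C+2)n}\delta^n.$$
Hence $A\ge c/\delta$. ∎

## D Proof of Theorem 5.3

We hide many long directions in a set whose facet normals come from a fixed list, so that each answer carries few bits. Stored information is handled by a counting argument in the spirit of Gennaro & Trevisan (2000).

Without preprocessing, put $S=0$ and $H=\nu=1$. Otherwise, put
$$H=6nS,\qquad\nu=\max\{1,\kappa\sqrt{\log(8H)/n}\}.$$
Let $\rho=13\nu\sqrt q$. It suffices to prove $A\ge c\kappa/\rho$. Since $A\ge1$, we may assume $\kappa\ge16\rho$. Note that $\kappa\le e^n$, because $\Lambda\le n$.

Draw independent uniform unit vectors $\theta_1,\dots,\theta_H$, and let $P=\operatorname{conv}\{\pm\kappa\theta_h\}$.

**Step 1: A short list of normals.** Say that a unit vector $b$ *separates* $y$ if $\langle b,y-v\rangle>2$ for all $v\in P$. Fix $P$ and a point $y\in\kappa\mathcal B$ with $\operatorname{dist}(y,P)\ge\rho-1$. We claim that a uniform $b$ separates $y$ with probability at least
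$$p=e^{-2n/q}/(7\kappa^2).$$

Choose a unit vector $w$ with $\langle w,y-v\rangle\ge\rho-1$ for all $v\in P$. Write $b=g/\|g\|$, where $g=\beta w+g'\sim\mathcal N(0,I/n)$ and $g'\perp w$. Consider the two independent events
$$\{1\le\beta\sqrt q\le2\},\qquad\{\|g'\|\le3\text{ and }\langle g',y-v\rangle\ge-3\nu\text{ for all }v=\pm\kappa\theta_h\}.$$
Together they give $\|g\|<4$ and $\langle g,y-v\rangle\ge10\nu-1\ge9$, so $b$ separates $y$. The first event has probability at least $e^{-2n/q}/\sqrt{2\pi}$. For the second, there are two cases.

- If $H>1$, each inner product has variance at most $4\kappa^2/n$. So the event fails with probability at most $1/9+2H/(8H)<1/2$.
- If $H=1$, take a plane in $w^\perp$ containing the projections of both vectors $y\pm\kappa\theta_1$. The component of $g'$ in this plane has norm at most $1/\kappa$ with probability $1-e^{-n/(2\kappa^2)}\ge1/(2\kappa^2)$. Independently, the remaining component has norm at most 2 with probability at least $3/4$.

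This proves the claim.

Draw $M=\lceil(n\log(3\kappa)+3)/p\rceil$ independent uniform unit vectors $b_j$, and define the instance
$$\mathcal C=\kappa\mathcal B\cap\bigcap_{j\le M}\{x:|\langle b_j,x\rangle|\le c_j\},\qquad c_j=1+\Big\lfloor\max_{v\in P}\langle b_j,v\rangle\Big\rfloor.$$
It contains both $\mathcal B$ and $P$.

Fix a 1-net of $\kappa\mathcal B$ with at most $(3\kappa)^n$ points. With probability at least $1-e^{-3}$, every net point at distance at least $\rho-1$ from $P$ is separated by some $b_j$. No point within distance 1 of a separated point lies in $\mathcal C$. On this event, therefore,
$$\mathcal C\subseteq P+\rho\mathcal B.\tag{9}$$

**Step 2: Few possible outputs.** The gauge of $\mathcal C$ is the maximum of $\|u\|/\kappa$ and the terms $|\langle b_j,u\rangle|/c_j$. Let the oracle return the value and gradient of the first maximal term, and zero at $u=0$. Given the list $(b_j)$, an answer is determined by the query and one of at most $1+M(\kappa+1)$ labels. The number of label sequences is at most $e^{2n+C\Lambda q}\le e^{Cn}$.

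Fix a $1/(16A)$-net of $\mathcal B$ with at most $(33A)^n$ points. Given the list, the seed and a stored string $a\in\{0,1\}^S$, let $X_a$ be the set of outputs over all net points and all label sequences. Then $|X_a|\le(CA)^n$, and $X_a$ does not depend on the $\theta_h$.

Let $a$ be the string stored for the instance. Call an index $h$ *hit* if some $y_h\in X_a\cap\mathcal C$ satisfies $\|y_h-\kappa\theta_h\|\le\kappa/4$. By (1), each index is hit with probability at least $15/16$. So at least half of the indices are hit with probability at least $7/8$.

Moreover, $|\langle\theta_h,\theta_l\rangle|\le1/4$ for all $h\ne l$ with probability at least $63/64$. Indeed, if $H>1$, then $\kappa\ge16\rho$ forces $\log(8H)\le n/208^2$, and the failure probability is at most $H^2e^{-n/32}$.

We can therefore fix the list and the seed so that these two events and (9) hold together with probability at least $1/2$ over the $\theta_h$.

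**Step 3: Counting.** Suppose all three events hold, and put $k=\lceil\kappa^2/\rho^2\rceil$. By Maurey's lemma (Pisier, 1981), a convex combination of unit vectors lies within $k^{-1/2}$ of an average of $k$ of them, with repetition allowed.

For a hit index $h$, (9) thus places $y_h/\kappa$ within $2\rho/\kappa$ of an average of $k$ vectors $\pm\theta_l$. Write this average as $\lambda\theta_h+v$, where $v$ involves at most $k$ other indices. Taking the inner product with $\theta_h$ gives $\lambda\ge3/4-1/8-1/4>1/4$. Hence
$$\big\|\theta_h-(y_h/\kappa-v)/\lambda\big\|\le8\rho/\kappa\le1/2.\tag{10}$$

There are at most $e^{2n}$ choices for $h$ together with the multiset of $k$ signed indices. If $H=1$, their number is $k+1\le\kappa^2$. If $H>1$, it is at most $(2H)^{k+1}$, and $k+1\le n/\log(8H)$.

Join two hit indices if either appears in the average chosen for the other. This graph has average degree at most $2k$. By Turán's theorem, it has an independent set $I$ of size $\ell=\lceil H/(6k)\rceil\ge\max\{1,S\}$.

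Now fix $a$, the set $I$, and the points $y_h$ and multisets for $h\in I$. Condition on all $\theta_l$ with $l\notin I$. The events (10) for $h\in I$ are then independent. Each confines $\theta_h$ to a cap of angular radius at most $\arcsin(8\rho/\kappa)$, so it has probability at most $(8\rho/\kappa)^{n-1}\le e^n(8\rho/\kappa)^n$. A union bound gives
$$\frac12\le2^S\Big[(CA)^n\,e^{3n}\,(8\rho/\kappa)^n\Big]^\ell.$$
The bracket is therefore at least $1/4$, and $A\ge c\kappa/\rho$. ∎
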